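\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newproof{pf}{\textbf{Proof}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{The complexity of sparse recovery in frames at the coherence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $s$-sparse representation in a frame of $N$ vectors with coherence $\mu$ can be found in polynomial time if $\mu(2s-1)<1$. We prove that, under the randomized Exponential Time Hypothesis (ETH), the constant $1$ cannot be increased for any algorithm, even if the representation is promised to be unique. When $\mu(2s-1)\le 1+\theta$, with $0<\theta\le 1/100$ fixed, the worst-case time is $N^{\Theta(\log N/\log(1/\theta))}$; the upper bound is unconditional. Under Gap-ETH, polynomial time remains insufficient when $s^{1+o(1)}$ terms are allowed. Below the threshold, with $\gamma=1-\mu(2s-1)$, we reduce the noise amplification for $s$-sparse signals from order $\gamma^{-1}$ to the optimal order $\gamma^{-1/2}$, using a known noise bound and polynomially many convex programs. Under Gap-ETH, no polynomial-time $s$-term method has a smaller order, even for the residual.
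\end{abstract}

\end{frontmatter}

\section{Introduction}
Compressed sensing asks two things of a family of vectors: that sparse representations be unique, and that they can be computed quickly. The simplest hypothesis which gives both is a bound on the coherence (\cite{DE}, \cite{GN}, \cite{Fuchs}, \cite{Tropp}). Beyond this bound uniqueness may fail \cite{Cai}, and particular algorithms may fail \cite{TZ}. Such examples leave open whether some other efficient algorithm finds a sparse representation whenever there is one.

For arbitrary dictionaries the problem is NP-hard \cite{Natarajan}, and it stays hard when extra terms are allowed \cite{FKT}. \c{C}ivril \cite{Civril} obtained hardness results for dictionaries of small coherence, as evidence that coherence of order $1/s$ might be necessary for efficient $s$-term approximation. As far as we know, no hardness result was available for coherence $O(1/s)$. In this paper we show, under standard complexity hypotheses, that the classical bound is the limit of efficient recovery, with its exact constant.

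We keep the notation of G\u avru\c ta, Zamani Eskandani and G\u avru\c ta \cite{GEG}. Let $\mathcal{F}=\{f_1,\ldots,f_N\}$ be nonzero vectors in $\mathbb{R}^n$, regarded as a frame for their span, and let $w_j=\|f_j\|$. The synthesis operator, the weighted norms and the coherence are
$$Tc=\sum_{j=1}^Nc_jf_j,\qquad \|c\|_{p,w}=\Big(\sum_{j=1}^N|c_j|^pw_j^p\Big)^{1/p},\qquad \mu=\max_{i\ne j}\frac{|\langle f_i,f_j\rangle|}{w_iw_j}.$$
The vector $c$ is $s$-sparse if $\|c\|_0=|\supp c|\le s$; always $1\le s\le N$. If
\begin{equation}\label{thr}
\gamma:=1-\mu(2s-1)>0,
\end{equation}
then $\ell_1$-minimization and Orthogonal Matching Pursuit (OMP) recover every $s$-sparse $c$ from $y=Tc$. If only $\|y-Tc\|\le\varepsilon$, then $\ell_1$-minimization has error $O(\varepsilon/\gamma)$, by the theorem of Cai, Wang and Xu \cite{Cai} and its weighted refinement in \cite{GEG}.

Our results describe both sides of (\ref{thr}). The hypotheses ETH and Gap-ETH, in their randomized forms, are recalled in Section 2.

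Suppose first that $\mu(2s-1)\le1+\theta$, with $0<\theta\le1$ fixed. Under ETH, finding an $s$-sparse solution of $Tc=y$ requires time $N^{\Omega(\log N/\log(2/\theta))}$, even if there is exactly one (Theorem \ref{hard}). For $\theta\le1/100$ a branching version of OMP lists all such solutions within a time of the same form (Theorem \ref{list}). Under Gap-ETH, no polynomial-time algorithm can even guarantee a representation with $s^{1+o(1)}$ terms (Theorem \ref{extra}).

Suppose next that (\ref{thr}) holds, $c$ is $s$-sparse and $\varepsilon$ is known. Then $O(N^5)$ convex programs recover $c$ with error $O(\varepsilon/\sqrt\gamma)$ (Theorem \ref{noise}). Under Gap-ETH, for each fixed small $\gamma$, no polynomial-time algorithm can guarantee an $s$-term residual smaller than a constant times $\varepsilon/\sqrt\gamma$ (Theorem \ref{noisehard}).

All results concern the worst case. Running times refer to rational inputs of bit length $\mathcal{L}$. The lower bounds apply to randomized algorithms with success probability $2/3$. In Theorem \ref{noise}, as is customary, convex programs are regarded as solved exactly. Logarithms are in base $2$, and the constants have not been optimized.

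\section{Preliminary results}
Replacing $f_j$ by $f_j/w_j$ and $c_j$ by $w_jc_j$ preserves $\mu$, $Tc$ and $\supp c$, and turns $\|c\|_{p,w}$ into the usual norm $\|c\|_p$. In analysing algorithms, and in the next three statements, we therefore assume that $w_j=1$. Put
$$\nu=\frac{\mu}{1+\mu},\qquad H=\frac{T^*T}{1+\mu}-I.$$
Every entry of $H$, including the diagonal ones, has modulus at most $\nu$. The following facts are well known; see the Basic Lemma of \cite{GEG}.

\begin{lem}\label{basic}
Let $v\in\mathbb{R}^N$, $u\in\mathbb{R}^n$ and $t>0$.
\begin{enumerate}[$(i)$]
\item $|v_k|\le|\langle Tv,f_k\rangle|+\nu\|v\|_1$ for all $k$, and $\|v\|_2^2\le\|Tv\|^2+\nu\|v\|_1^2$.
\item If $v$ is $l$-sparse, then $\big|\|Tv\|^2-\|v\|_2^2\big|\le\mu(l-1)\|v\|_2^2$.
\item The set $Z=\{k:|\langle u,f_k\rangle|\ge t\}$ satisfies $|Z|\,(t^2-\mu\|u\|^2)\le\|u\|^2$.
\end{enumerate}
\end{lem}
\begin{pf}
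Part $(i)$ follows from $v=(1+\mu)^{-1}T^*Tv-Hv$. The left side in $(ii)$ is at most $\mu(\|v\|_1^2-\|v\|_2^2)$, and $\|v\|_1^2\le l\|v\|_2^2$. For $(iii)$, with suitable signs,
$$t^2|Z|^2\le\Big\langle u,\sum_{k\in Z}\pm f_k\Big\rangle^2\le\|u\|^2(|Z|+\mu|Z|^2).$$
\end{pf}

For a set $A$ of indices, let $x(A,\eta)$ be obtained by keeping the $s$ entries of largest modulus of a solution of
$$\min\|x_{A^c}\|_1\quad\text{subject to}\quad\|y-Tx\|\le\eta.$$
Minimization with a partially known support goes back to \cite{VL}, and the coherence condition for its noiseless version is in \cite{Herzet}.

\begin{prop}\label{partial}
Let $\mu(2s-1)\le1$, $\supp c\subset S$, $|S|\le s$ and $\|y-Tc\|\le\eta$. Suppose that $l=2|S\setminus A|+|A|$ satisfies $l\le2s$ and $\nu l\le1-\delta$, where $\delta>0$. Then
$$\|x(A,\eta)-c\|_2\le12\eta/\delta,\qquad\|y-Tx(A,\eta)\|\le18\eta/\delta.$$
\end{prop}
\begin{pf}
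Let $c+v$ be the minimizer, so that $\|Tv\|\le2\eta$. Minimality gives $\|v_{(S\cup A)^c}\|_1\le\|v_{S\setminus A}\|_1$, hence $\|v\|_1\le2\|v_{S\setminus A}\|_1+\|v_A\|_1$. By Lemma \ref{basic}$(ii)$, $T$ has norm at most $\sqrt2$ on $2s$-sparse vectors. Since $|S\cup A|\le2s$, this gives $\sum_{k\in S\cup A}|\langle Tv,f_k\rangle|\le2\sqrt s\|Tv\|$. Now Lemma \ref{basic}$(i)$ yields
$$\|v\|_1\le\nu l\|v\|_1+4\sqrt s\|Tv\|,$$
so $\|v\|_1\le4\sqrt s\|Tv\|/\delta$. As $\nu\le1/(2s)$, we get $\|v\|_2^2\le(1+8/\delta^2)\|Tv\|^2$, hence $\|v\|_2\le6\eta/\delta$. Keeping the $s$ largest entries at most doubles the distance to $c$. The last assertion follows from $1+12\sqrt2<18$.
\end{pf}

By OMP \emph{started from} $A$ we mean the following procedure. Project $y$ on the span of $\{f_k:k\in A\}$, add to $A$ an index whose inner product with the residual has largest modulus, and repeat. Stop when the residual is zero or $|A|\ge s$. Near the threshold, a wrong choice is possible only in a rigid situation.

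\begin{prop}\label{wrong}
Let $\mu(2s-1)\le1+\theta$, with $0<\theta\le1/100$, and let $y=Tc$, $S=\supp c$, $|S|\le s$. Suppose that OMP holds a set $A\subset S$ and next chooses an index outside $S$. Write the residual as $Tv$, with $\supp v\subset S$, and put
$$p=v+Hv,\qquad\eta=\nu\|v\|_1,\qquad S_1=\{k:|v_k|\ge(2-8\theta)\eta\}.$$
Then $0<\|p\|_\infty\le\eta$, $|S_1|\ge3s/4$ and $|A|\le s/4$.
\end{prop}
\begin{pf}
The vector $p=T^*Tv/(1+\mu)$ is nonzero. Its largest modulus is attained outside $S$, where $p=Hv$. Hence $\|p\|_\infty\le\eta$ and $|v_k|\le|p_k|+\eta\le2\eta$. Since $2s\nu\le1+\theta$,
$$2s\eta(1-\theta)\le\eta/\nu=\|v\|_1\le2s\eta-8\theta\eta(s-|S_1|).$$
Thus $|S_1|\ge3s/4$. For $k\in A$ we have $p_k=0$, so $|v_k|\le\eta$ and $k\in S\setminus S_1$.
\end{pf}

We now construct the frames for the lower bounds. Let $q$ be an odd prime, $d\ge1$, and
$$s=q^d,\qquad V=\F_q^d\times\F_q^d,\qquad\omega\big((a,b),(a',b')\big)=a\cdot b'-a'\cdot b.$$
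A subspace on which $\omega$ vanishes has dimension at most $d$. It is called \emph{Lagrangian} if its dimension is $d$. That Lagrangian subspaces give regular simplices is known from the theory of symplectic graphs \cite{BVM} and of equiangular frames \cite{BK}. Here we add a common vector to all the simplices, which almost halves the coherence when $q$ is large.

\begin{prop}\label{frame}
In time $\poly(s)$ one can construct rational vectors $f_v$ $(v\in V)$ and $y$ with the following properties.
\begin{enumerate}[$(i)$]
\item $\|f_v\|^2=D-1$, where $D=2s(q-1)/q$. For $u\ne v$, $\langle f_u,f_v\rangle$ equals $-1$ if $\omega(u,v)=0$, and $1$ otherwise. In particular $\mu(2s-1)\le1+2/q$.
\item The $s$-sparse solutions of $Tc=y$ are exactly the indicator functions of the Lagrangian subspaces.
\item If $c$ is $s$-sparse and $\|y-Tc\|\le10^{-3}s$, then some Lagrangian subspace contains at least $s/2$ points of $\supp c$.
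\end{enumerate}
\end{prop}
\begin{pf}
For $\lambda\in\F_q\setminus\{0\}$, the matrix $F_\lambda=(e^{2\pi i\lambda\omega(u,v)/q})_{u,v}$ is Hermitian and $F_\lambda^2=s^2I$. Hence
$$\Gamma=\frac2q\sum_{\lambda\ne0}(sI-F_\lambda),\qquad \Gamma_{uv}=D\,\mathbf{1}_{u=v}+\frac2q-2\cdot\mathbf{1}_{\omega(u,v)=0},$$
is positive semidefinite. Take vectors $g_v$ with Gram matrix $\Gamma$, and a vector $h$ orthogonal to them with $\|h\|^2=1-2/q$. They can be computed with rational coordinates. Indeed, Gaussian elimination diagonalizes $\Gamma$ over $\mathbb{Q}$, and the binary expansion of $ab$ writes a positive rational $a/b=ab/b^2$ as a short sum of rational squares. Put
$$f_v=g_v+h,\qquad y=sh.$$
Then $(i)$ holds, because $\mu(2s-1)=1+(2s/q)/(D-1)$ and $D-1\ge s$.

If $L$ is Lagrangian, then $\|\sum_{v\in L}g_v\|^2=sD+s^2(2/q-2)=0$, so $\sum_{v\in L}f_v=y$.

Conversely, let $c$ be $s$-sparse with $\|y-Tc\|\le\delta s$, where $0\le\delta\le10^{-3}$. The component along $h$ shows that $\|c\|_1\ge s/2$, and the other component gives $\|\sum c_vg_v\|\le\delta s$. Consider the probability measure $P=|c|/\|c\|_1$. Let $\kappa$ be the probability that $\omega(u,v)\ne0$ for independent $u,v$ with law $P$. The entries of $sI-(s/D)\Gamma$ equal $1$ where $\omega=0$, and $-1/(q-1)$ elsewhere. Therefore
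$$\Big\|\sum c_vg_v\Big\|^2\ge\frac Ds\|c\|_1^2\Big(s\|P\|_2^2-1+\frac\kappa2\Big).$$
Since $D\ge s$, we obtain
\begin{equation}\label{rigid}
(s\|P\|_2^2-1)+\kappa/2\le4\delta^2.
\end{equation}
Both terms on the left are nonnegative.

If $\delta=0$, then $\supp c$ consists of exactly $s$ points on which $\omega$ vanishes.Its span has dimension at most $d$, so $\supp c$ is a Lagrangian subspace $L$. Since $\mu(s-1)<1$, the vectors $f_v$ $(v\in L)$ are linearly independent, and $c=\mathbf{1}_L$. This proves $(ii)$.

For $(iii)$ take $\delta=10^{-3}$ and put
$$\psi(v)=P\{u:\omega(u,v)\ne0\},\qquad Y=\{v\in V:\psi(v)\le0.01\},\qquad L=Y-Y.$$
By (\ref{rigid}) and Markov's inequality, $P(Y)\ge1-800\delta^2$. By the Cauchy--Schwarz inequality,
$$|Y\cap\supp c|\ge P(Y)^2/\|P\|_2^2\ge0.99s.$$
On $L$ we have $\psi\le0.02$, so $\widehat P(v)=\sum_uP(u)e^{2\pi i\omega(u,v)/q}$ has modulus at least $0.96$ there. Parseval's identity $\sum_v|\widehat P(v)|^2=s^2\|P\|_2^2$ now gives $|L|\le1.1s$.

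A classical argument of Freiman (see \cite{TV}) shows that $L$ is a group. For $x=y_1-y_2$ with $y_1,y_2\in Y$,
$$|Y\cap(Y+x)|=|(Y-y_1)\cap(Y-y_2)|\ge2|Y|-|L|>|Y|/2.$$
Hence $Y+x$ meets $Y+x'$ for all $x,x'\in L$, that is, $x-x'\in L$. As $q$ is prime, $L$ is a subspace. It contains $Y$, because $0\in Y$. Its size is a power of $q$ between $0.99s$ and $1.1s$, so $|L|=s$.

Finally, suppose that $\omega(\cdot,v)$ does not vanish on $L$ for some $v\in L$. Its zeros in $L$ have measure at most $\sqrt{s/q}\,\|P\|_2\le0.6$. Then $\psi(v)\ge P(L)-0.6>0.02$, a contradiction. So $L$ is Lagrangian.
\end{pf}

By a \emph{formula} we mean a conjunction of clauses with at most three variables each, in which each of the $M$ variables occurs in at most five clauses. We use two hypotheses.

\smallskip\noindent\textbf{ETH.} There is $\alpha_0>0$ such that no randomized algorithm decides the satisfiability of formulas in time $O(2^{\alpha_0M})$, even if they are promised to have at most one satisfying assignment.

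\smallskip\noindent\textbf{Gap-ETH.} There are $\alpha_0,\varepsilon_0\in(0,1)$ such that no randomized algorithm distinguishes, in time $O(2^{\alpha_0M})$, satisfiable formulas from those in which every assignment violates more than $\varepsilon_0M$ clauses. We call the latter \emph{far from satisfiable}.

\smallskip
The first statement is equivalent to the usual randomized ETH \cite{IP}. This follows from the isolation theorem of \cite{CIKP} and the sparsification lemma of \cite{IPZ}, after replacing each variable by copies linked in a cycle of implications. The second is the hypothesis of \cite{Dinur}, \cite{MR}, after the linear-size reduction to bounded occurrence \cite{PY}.

We encode a formula by a subset of $V$. A symmetric matrix $W$ of order $r$ stores about $r^2/2$ symbols, while a point $(a,Wa)$ of its graph has only $2r$ coordinates. This saving is in the spirit of birthday repetition \cite{AIM} and of the linear encodings in \cite{Lin}.

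Fix $r\ge1$, and let $\ell=\lfloor\log q\rfloor$ and $M_0=\ell r(r+1)/2$. Colour the variables with eleven colours, so that variables of one clause have different colours. Cut each colour class into \emph{blocks} of at most $M_0$ variables, obtaining
$$m\le M/M_0+11$$
blocks. Distribute the variables of block $t$ among the \emph{cells} $(t,i,j)$, $1\le i\le j\le r$, with at most $\ell$ in each.

Set $d=mr$, and write the points of $V$ as $(a_t,b_t)_{t\le m}$, with $a_t,b_t\in\F_q^r$. We say that $a$ \emph{reveals} the cell $(t,i,j)$, and its variables, if $a_t$ is the $j$th standard basis vector. Let $X\subset V$ consist of the points which pass the following tests.
\begin{enumerate}[(X1)]
\item If $a_t=0$, then $b_t=0$.
\item If a revealed cell $(t,i,j)$ has $l$ variables, then $(b_t)_i\in\{0,\ldots,2^l-1\}$. Its binary digits are taken as the values of these variables.
\item Every clause whose variables are all revealed is satisfied by these values.
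\end{enumerate}
Each test involves at most three blocks, and $X$ is computable in time $\poly(s)$. For fixed $q$, $r$ and $M\to\infty$,
\begin{equation}\label{size}
\log s=mr\log q\le4M/r+O(1).
\end{equation}

\begin{prop}\label{code}
The Lagrangian subspaces contained in $X$ are in bijection with the satisfying assignments. Each of them has the form $\{(a,Wa):a\in\F_q^d\}$.
\end{prop}
\begin{pf}
Given a satisfying assignment, write the content of the cell $(t,i,j)$ in the entries $(i,j)$ and $(j,i)$ of a matrix $W_t$. The graph of the block diagonal matrix $W$ with blocks $W_t$ is Lagrangian and lies in $X$.

Conversely, let $L\subset X$ be Lagrangian. By (X1) it contains no nonzero point $(0,b)$, so it is the graph of a matrix $W$. This matrix is symmetric because $\omega$ vanishes on $L$, and block diagonal by (X1). By (X2) it encodes an assignment. The variables of a clause lie in different blocks and can be revealed simultaneously, so (X3) shows that the assignment is satisfying.
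\end{pf}

Put $\xi=\varepsilon_0/30$. If $M\ge11M_0$, the variables of at most $3\xi m$ blocks occur in at most $15\xi mM_0\le\varepsilon_0M$ clauses. A formula that is far from satisfiable then has the following property.
\begin{quote}
$(*)$ For every set $J$ of at most $3\xi m$ blocks, every assignment violates a clause that has no variable in $J$.
\end{quote}
Let $X'$ be the set of points of $X$ with $a_t=0$ for at least $(1-\xi)q^{-r}m$ indices $t$.

\begin{prop}\label{gap}
Fix $q$ and $r$, and let $M\to\infty$. If the formula is satisfiable, some Lagrangian $L$ has $|L\cap X'|=(1-o(1))s$. If it is far from satisfiable and $M$ is large, every Lagrangian $L$ has $|L\cap X'|<s/2$.
\end{prop}
\begin{pf}
The first assertion follows from Proposition \ref{code} and the law of large numbers. For the second, suppose that $|L\cap X'|\ge s/2$. We begin with a density increment argument, as in additive combinatorics \cite{TV}.

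Choose $\zeta>0$ with $(1+\zeta)^{6r}=1+\min(\xi,q^{-6r})$. Among the affine subspaces $U\subset L$, choose one which maximizes
$$(1+\zeta)^{-\operatorname{codim}U}\,|U\cap X'|/|U|.$$
Comparison with $L$ shows that its codimension in $L$ is at most $k_0=1/\log(1+\zeta)$. Let $\PP$ and $\PP'$ be the uniform measures on $U$ and $U\cap X'$. Fixing three blocks raises the codimension by at most $6r$. By maximality,
\begin{equation}\label{dens}
\PP'(E)\le(1+\zeta)^{6r}\,\PP(E)
\end{equation}
for every event $E$ depending on at most three blocks.

If a test failed somewhere on $U$, the event $E$ that it passes would have $\PP(E)\le1-q^{-6r}$ and $\PP'(E)=1$. This contradicts (\ref{dens}). Hence $U\subset X$.

For a set $J$ of blocks, let $L_J$ and $U_J$ be the projections on these blocks. The form $\omega$ vanishes on the kernel of $L\to L_J$, which lives on the other blocks. So this kernel has dimension at most $r(m-|J|)$, and
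$$\dim L_J\ge r|J|,\qquad\dim U_J\ge r|J|-k_0.$$
Take a maximal disjoint family of sets $J$ with $|J|\le3$ and $\dim U_J<r|J|$. The last inequality, applied to their union $J_0$, shows that there are at most $k_0$ of them. Thus $|J_0|\le3k_0$.

Call a block $t\notin J_0$ \emph{regular} if $\PP(a_t=0)>0$. For such $t$, (X1) shows that $U_{\{t\}}$ is a linear subspace which projects injectively on $a_t$. Its dimension is at least $r$, so it is the graph of a matrix $W_t$, and $\PP(a_t=0)=q^{-r}$. If $m'$ blocks are regular, the definition of $X'$ and (\ref{dens}) give
$$(1-\xi)q^{-r}m\le\sum_t\PP'(a_t=0)\le(1+\xi)(3k_0+q^{-r}m').$$
Hence $m'\ge(1-3\xi)m$ for large $M$.

By (X2), the entries $(W_t)_{ij}$, $i\le j$, assign values to the variables of the regular blocks. If $J$ consists of at most three regular blocks, then $\dim U_J\ge r|J|$, so $U_J$ is the full product of their graphs. By (X3), every clause whose variables lie in regular blocks is satisfied. This contradicts $(*)$.
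\end{pf}

\section{Main results}
We begin above the threshold. The first theorem applies, in particular, to every constant $\theta\in(0,1]$.

\begin{thm}\label{hard}
Assume ETH. There is $\alpha>0$ with the following property. Let $\theta(N)\in(0,1]$ be rational, nonincreasing, computable in time $\poly(N)$, and such that $\theta(N)=N^{-o(1)}$. Then no algorithm with running time
$$N^{\alpha\log N/\log(2/\theta(N))}\poly(\mathcal{L})$$
finds the $s$-sparse solution of $Tc=y$ for all $(\mathcal{F},s,y)$ such that
$$\mu(2s-1)\le1+\theta(N)$$
and exactly one such solution exists.
\end{thm}
\begin{pf}
Put $\phi(N)=(\log N)^2/\log(2/\theta(N))$. Consider a formula with $M$ variables, $M$ large, and at most one satisfying assignment. Let $N$ be the least power of $2$ with $\phi(N)\ge2^{14}M$. Since $\theta$ is nonincreasing, $\phi(N)\le4\phi(N/2)<2^{16}M$. Since $\phi(N)/\log N\to\infty$, we have $N=2^{o(M)}$.

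Choose a prime $q$ with $2/\theta(N)<q\le4/\theta(N)$, and encode the formula with $r=\lceil\sqrt{2M/\ell}\,\rceil$. Each colour class fits in one block, so $m\le11$. Using $\ell\ge\frac12\log q$ and $\log q\le2\log(2/\theta(N))$, we get
$$\log|V|\le22r\log q\le44\sqrt{M\log q}+22\log q\le\Big(\frac12+o(1)\Big)\log N.$$
Take $y$ and the vectors $f_v$, $v\in X$, from Proposition \ref{frame}. Add orthonormal vectors in new coordinates until there are exactly $N$ vectors. Then $\mu(2s-1)\le1+\theta(N)$, and the added vectors take no part in any representation of $y$.

By Propositions \ref{frame}$(ii)$ and \ref{code}, the number of $s$-sparse solutions equals the number of satisfying assignments. Run the supposed algorithm for the stated time and check its output. This decides satisfiability in time $2^{\alpha\phi(N)}\poly(N)\le2^{2^{16}\alpha M+o(M)}$, which contradicts ETH for $\alpha=2^{-17}\alpha_0$.
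\end{pf}

The exponent in Theorem \ref{hard} has the right order. The proof of the upper bound uses sampling as in Maurey's empirical method \cite{Pisier}. The gain of the factor $\log(1/\theta)$ comes from Proposition \ref{wrong}.

\begin{thm}\label{list}
There is a deterministic algorithm which, given $\mathcal{F}$, $s$, $y$ and $\theta$ with
$$\mu(2s-1)\le1+\theta,\qquad0<\theta\le1/100,$$
lists all $s$-sparse solutions of $Tc=y$ in time $N^{O(1+\log N/\log(1/\theta))}\poly(\mathcal{L})$.
\end{thm}
\begin{pf}
Let $K$ be the least positive integer with $(64\theta)^{K/2}<1/N$. Then $K=O(1+\log N/\log(1/\theta))$. Run OMP from the empty set. Before each step, with current residual $z$, put
$$p=\frac{T^*z}{1+\mu},\qquad\sigma_k=\sgn p_k,\qquad Z=\{k:|p_k|\ge(1-8\theta)\|p\|_\infty\}.$$
For each choice of indices $j_1,\ldots,j_K$ and signs $\tau_1,\ldots,\tau_K$, form
$$B=\{k\in Z:\ \sigma_k\tau_iH_{kj_i}<0\text{ for more than half of the }i\}.$$
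If $|B|\le s$, make a separate run of ordinary OMP started from $B$. Output every exact $s$-sparse representation found in any run.

There are at most $1+s(2N)^K$ runs. Normalized inner products enter only through their signs and comparisons of their squares, so rational arithmetic suffices. Any $s$ frame vectors are linearly independent, since $\mu(s-1)<1$.

Fix a solution $c$ with support $S$. If the main run never chooses an index outside $S$, it finds $c$. Otherwise consider the first step at which it does, and use the notation of Proposition \ref{wrong}. For $k\in S_1$ we have $\sgn(v_k)p_k\ge(1-8\theta)\eta$. Hence $k\in Z$, $\sigma_k=\sgn v_k$, and
$$\sigma_k(Hv)_k=|p_k|-|v_k|\le-(1-8\theta)\eta.$$
Also $\|p\|_\infty\ge(1-8\theta)\eta$, so for $k\in Z\setminus S$,
$$\sigma_k(Hv)_k=|p_k|\ge(1-16\theta)\eta.$$

Choose $j$ with probability $|v_j|/\|v\|_1$, and let $\tau=\sgn v_j$. The variable $\sigma_k\tau H_{kj}/\nu$ lies in $[-1,1]$ and has mean $\sigma_k(Hv)_k/\eta$. By Markov's inequality, it is nonnegative with probability at most $8\theta$ if $k\in S_1$, and negative with probability at most $16\theta$ if $k\in Z\setminus S$.

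With $K$ independent choices, each of these indices is misclassified with probability at most $2^K(16\theta)^{K/2}<1/N$. So some choice gives $S_1\subset B\subset S$. Then $|B|>s/4$, and by Proposition \ref{wrong} the run started from $B$ never leaves $S$. It therefore finds $c$.
\end{pf}

In particular, recovery is polynomial when $\theta=N^{-\beta}$ with $\beta>0$ fixed. Under ETH it is not polynomial for any of the functions $\theta=N^{-o(1)}$ in Theorem \ref{hard}.

Lebesgue-type inequalities for greedy algorithms often compare an approximation with more than $s$ terms to the best one with $s$ terms (\cite{TZ}, \cite{Livshitz}). Such an inequality, with any constant, implies exact representation of $s$-term signals. Extra terms of this kind do not move the threshold.

\begin{thm}\label{extra}
Assume Gap-ETH. Fix $\theta>0$ and a function $\Phi$ with $\Phi(s)=s^{1+o(1)}$. No polynomial-time algorithm finds a solution of $Tc=y$ with $\|c\|_0\le\Phi(s)$ for all $(\mathcal{F},s,y)$ such that $\mu(2s-1)\le1+\theta$ and an $s$-sparse solution exists.
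\end{thm}
\begin{pf}
Fix an odd prime $q\ge3/\theta$ and an integer $r$, and encode a formula by the set $X$. Let $I(a)$ be the set of variables revealed by $a$; note that $2^{|I(a)|}\le s$. For $c\in\mathbb{R}^X$, $I\subset I(a)$ and $\chi\in\{0,1\}^I$, let $c_I^a(\chi)$ be the sum of $c(a,b)$ over the points $(a,b)\in X$ which give the values $\chi$ to $I$. Consider the linear equations
\begin{equation}\label{marg}
\sum_bc(a,b)=1,\qquad c^a_{I(a)\cap I(a')}=c^{a'}_{I(a)\cap I(a')}\qquad(a,a'\in\F_q^d).
\end{equation}
There are at most $2s^3$ scalar equations, with coefficients in $\{0,\pm1\}$. Multiply them by $s^{-3}$ and append them as new rows to the system $\sum_{v\in X}c_vf_v=y$. The norms of the frame vectors do not decrease, and their inner products change by at most $2s^{-3}$. For the new frame,
$$\mu(2s-1)\le(1+2/q)(1+2s^{-3})\le1+\theta.$$
If the formula is satisfiable, the indicator of a subspace from Proposition \ref{code} is an $s$-sparse solution of the enlarged system.

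Suppose that the formula is far from satisfiable, $M$ is large, and $c$ satisfies (\ref{marg}). We show that
\begin{equation}\label{grow}
\|c\|_0\ge s\,(1+q^{-3r})^{\lfloor\xi m\rfloor}.
\end{equation}
By (\ref{marg}), $c_I^a$ is the same function $c_I$ for all $a$ with $I\subset I(a)$. Call $\chi\in\{0,1\}^I$ \emph{active} if $c_I(\chi)\ne0$. The empty assignment is active. An active assignment satisfies all clauses within $I$. Since $c_I$ is a marginal of $c_{I'}$ for $I\subset I'\subset I(a)$, it also has an active extension to every such $I'$.

Fix $a_t$ for $t$ in a set $J$ of blocks, let $I$ be the set of variables so revealed, and let $\chi$ be active on $I$. Choose the other $a_t$ independently and uniformly. We claim that if $|J|+3i\le3\xi m$, then the expected number of active extensions of $\chi$ to $I(a)$ is at least $(1+q^{-3r})^i$.

This is clear for $i=0$. Let $i\ge1$. For each variable $x$ outside the blocks $J$, choose an active extension of $\chi$ to $I\cup\{x\}$. This gives a value to each such $x$. By $(*)$, these values violate a clause with no variable in $J$. Sample the at most three $a_t$ belonging to the blocks of this clause, and let $I'$ be the enlarged set of revealed variables.

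With probability at least $q^{-3r}$, the set $I'$ contains the variables of the clause. In that case $\chi$ has at least two active extensions to $I'$. Indeed, a unique one would agree with all the chosen values, by taking marginals, and so would violate the clause. In every case there is at least one active extension. Applying the induction hypothesis to each of them proves the claim.

Take $J=\emptyset$. For each $a$, the number of $b$ with $c(a,b)\ne0$ is at least the number of active assignments on $I(a)$. Summing over the $s$ values of $a$ gives (\ref{grow}).

Since $s=q^{rm}$, (\ref{grow}) implies $\|c\|_0\ge s^{1+\beta}$ for large $M$, with $\beta=\beta(q,r,\xi)>0$. The supposed algorithm thus distinguishes the two kinds of formulas in time $s^{O(1)}$, with an exponent independent of $r$. By (\ref{size}), this contradicts Gap-ETH when $r$ is large enough.
\end{pf}

We turn to noisy data under condition (\ref{thr}).

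\begin{thm}\label{noise}
There are an absolute constant $C$ and an algorithm with the following property. Given $\mathcal{F}$, $s$, $y$ and $\varepsilon>0$, with $\gamma=1-\mu(2s-1)>0$, it solves $O(N^5)$ convex programs and returns an $s$-sparse vector $\hat c$. If $\|y-Tc\|\le\varepsilon$ for an $s$-sparse $c$, then
$$\|\hat c-c\|_{2,w}\le\frac{C\varepsilon}{\sqrt\gamma},\qquad\|y-T\hat c\|\le\frac{C\varepsilon}{\sqrt\gamma}.$$
\end{thm}
\begin{pf}
Put $\lambda=2\varepsilon/\sqrt{\gamma s}$ and $\delta_0=10^{-17}$. Let $u$ be the point of the polyhedron $Q=\{u:\|T^*u\|_\infty\le1\}$ nearest to $y/\lambda$, and let
$$Z=\{k:|\langle u,f_k\rangle|\ge1-\gamma/4\},\qquad\sigma_k=\sgn\langle u,f_k\rangle.$$
The algorithm computes $x(A,\varepsilon)$ for $A=\emptyset$, for $A=Z$, for all singletons, and for all sets
\begin{equation}\label{five}
A=\{k\in Z:\sigma_k\langle f_k,\varphi_i\rangle<0\text{ for }i=1,\ldots,5\},\qquad\varphi_i\in\{\pm f_1,\ldots,\pm f_N\}.
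\end{equation}
If one of these vectors has residual at most $18\varepsilon/\delta_0$, it is returned. It then satisfies both estimates, because $\|Tv\|\ge\sqrt\gamma\|v\|_2$ for $2s$-sparse $v$. Otherwise the algorithm returns $x(\emptyset,10\varepsilon/\sqrt\gamma)$.

Suppose first that at most $s/2$ entries of $c$ have modulus at least $3\lambda$. Let $c'$ keep only these entries. Then
$$\|c-c'\|_2\le6\varepsilon/\sqrt\gamma,\qquad\|y-Tc'\|\le10\varepsilon/\sqrt\gamma.$$
Proposition \ref{partial}, applied to $c'$ with $\delta=1/2$, shows that the second possible output also satisfies both estimates.

From now on, more than $s/2$ entries have modulus at least $3\lambda$. Choose $S\supset\supp c$ with $|S|=s$. It suffices to show that one of the sets $A$ satisfies the hypotheses of Proposition \ref{partial} with $\delta\ge\delta_0$. If $\gamma\ge10^{-16}$, the empty set does so, with $\delta=\gamma/2$. If $s\le100$, a singleton in $S$ does so, with $\delta=1/(2s)$. We may therefore assume that
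$$s>100,\qquad\beta:=\gamma^{1/4}<10^{-4}.$$
We shall find a set $A$ in the list with
\begin{equation}\label{goal}
|A\cap S|-|A\setminus S|\ge s/8,
\end{equation}
which allows $\delta=1/16$.

We compare $u$ with a dual vector of the kind used by Fuchs \cite{Fuchs}. Let $x^0$ minimize $\frac12\|Tc-Tx\|^2+\lambda\|x\|_1$ over the vectors supported in $S$. Put $b=(c-x^0)/\lambda$ and $u_0=Tb$. Optimality means that $|\langle u_0,f_j\rangle|\le1$ for $j\in S$, and that $\langle u_0,f_j\rangle=\sgn x_j^0$ when $x_j^0\ne0$. Hence $\|b\|_\infty\le1+\mu(s-1)\|b\|_\infty$. With $\rho=1-\mu(s-1)=\mu s+\gamma$, this gives
\begin{equation}\label{bb}
\|b\|_\infty\le1/\rho\le2,\qquad\mu\|b\|_1\le\mu s/\rho\le1-\gamma.
\end{equation}
In particular $u_0\in Q$. For $\Delta=u-u_0$, the projection inequality $\langle y/\lambda-u,\Delta\rangle\ge0$ yields
$$\|\Delta\|^2+\sum_{j\in S}\frac{|x^0_j|}{\lambda}\big(1-\sgn(x_j^0)\langle u,f_j\rangle\big)\le\frac\varepsilon\lambda\|\Delta\|=\frac{\sqrt{\gamma s}}2\|\Delta\|.$$
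All terms of the sum are nonnegative. So $\|\Delta\|^2\le\gamma s/4$, and the sum is at most $\gamma s/16$. More than $s/2$ indices have $|x^0_j|\ge\lambda$, and the bracket exceeds $\gamma/4$ for at most $s/4$ of them. Thus there is a set $S'\subset S\cap Z$ with
$$|S'|\ge s/4,\qquad\sigma_k\langle u_0,f_k\rangle=1\quad(k\in S').$$

By Lemma \ref{basic}$(ii)$, the projection of $u$ on the span of $\{f_j:j\in S\}$ has squared norm at most $s/\rho$. The orthogonal component has norm at most $\|\Delta\|$. Hence $\|u\|^2\le s/\rho+\gamma s/4\le3s$ and $\mu\|u\|^2\le1-3\gamma/4$. Let $E=\{k:|\langle\Delta,f_k\rangle|\ge\beta\}$. Applying Lemma \ref{basic}$(iii)$ to $u$ and to $\Delta$, we obtain
$$|Z|\le12s/\gamma,\qquad|E|\le\beta^2s/2.$$

Put $R=Z\setminus(S\cup E)$. If $R$ is empty, then $A=Z$ satisfies (\ref{goal}). Otherwise, for $k\in R$,
\begin{equation}\label{near}
1-2\beta\le\sigma_k\langle u_0,f_k\rangle\le\mu\|b\|_1\le1.
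\end{equation}
Let $\varphi$ equal $\sgn(b_j)f_j$ with probability $|b_j|/\|b\|_1$, and let $\pi_k$ be the probability that $\sigma_k\langle f_k,\varphi\rangle<0$. For $k\in R$, the variable $\sigma_k\langle f_k,\varphi\rangle/\mu$ is at most $1$ and has mean at least $1-2\beta$. So $\pi_k\le2\beta$.

For $k\in S'$ we have
$$1-\sigma_kb_k=\sum_{j\ne k}b_j\sigma_k\langle f_k,f_j\rangle.$$
By (\ref{bb}), the sum lies between $-\pi_k$ and $1$. Hence $\sigma_kb_k=|b_k|$ and $1-\pi_k\le2-|b_k|$. Using (\ref{near}) and $1/\mu>2s-1$, we get
$$\sum_{k\in S'}(1-\pi_k)\le2s-\|b\|_1\le4\beta s+1.$$
Take five independent copies of $\varphi$ in (\ref{five}). The expectation of the left side of (\ref{goal}) is at least
$$\frac s4-5(4\beta s+1)-(2\beta)^5\frac{12s}{\gamma}-\frac{\beta^2s}2\ge\frac s4-5-405\beta s\ge\frac s8.$$
So one of the sets (\ref{five}) satisfies (\ref{goal}).
\end{pf}

Exhaustive search attains the residual $\varepsilon$, so there is no geometric reason for the factor $\gamma^{-1/2}$ in the second estimate of Theorem \ref{noise}. The reason is computational.

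\begin{thm}\label{noisehard}
Assume Gap-ETH, and fix a rational $\gamma\in(0,1/4]$. No polynomial-time algorithm finds an $s$-sparse $\hat c$ with
$$\|y-T\hat c\|\le\frac{\varepsilon}{3000\sqrt\gamma}$$
for all $(\mathcal{F},s,y,\varepsilon)$ such that $\mu(2s-1)\le1-\gamma$ and $\|y-Tc\|\le\varepsilon$ for some $s$-sparse $c$.
\end{thm}
\begin{pf}
Fix a prime $q\ge2/\gamma$ and an integer $r$, and encode a formula with $M$ large. In this proof $s=q^d$, and the sparsity given to the algorithm is $s'=\lfloor(1-2\gamma)s\rfloor$. Take $y$ and the frame $\{f_v:v\in X'\}$ from Proposition \ref{frame}, and an integer $\varepsilon$ between $\sqrt{6\gamma}\,s$ and $3\sqrt\gamma\,s$. Then
$$\mu(2s'-1)\le(1-2\gamma)(1+\gamma)\le1-\gamma.$$

If the formula is satisfiable, Proposition \ref{gap} gives a Lagrangian $L$ and a set $B\subset L\cap X'$ with $|B|=s'$. With $l=s-s'\le3\gamma s$,
$$\Big\|y-\sum_{v\in B}f_v\Big\|^2=\Big\|\sum_{v\in L\setminus B}f_v\Big\|^2=lD-l^2\le6\gamma s^2\le\varepsilon^2.$$
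The algorithm then returns an $s'$-sparse vector with residual at most $10^{-3}s$. If the formula is far from satisfiable, no such vector exists, by Propositions \ref{frame}$(iii)$ and \ref{gap}. The two cases are thus distinguished in time $s^{O(1)}$, with an exponent independent of $r$. By (\ref{size}), this contradicts Gap-ETH for large $r$.
\end{pf}

For an $s$-sparse signal and constraint level $\varepsilon$, the estimate of \cite{GEG} for $\ell_1$-minimization is
$$\|c^*-c\|_{2,w}\le2\sqrt{3-\frac1{2s-1}}\;\frac{\varepsilon}{\gamma}.$$
The order $\varepsilon/\sqrt\gamma$ was obtained in \cite{DET} for exhaustive search. Theorem \ref{noise} reaches it with polynomially many convex programs. Our constant is large, so this is an improvement in order as $\gamma\to0$.

No decoder has a smaller order for the coefficient error. Take $2s$ unit vectors with all mutual inner products equal to $-\mu$. Let $c$ be the indicator of the first $s$ indices, and $c'$ the negative of the indicator of the others. Then $\|T(c-c')\|=\sqrt\gamma\|c-c'\|_2$. For $y=T(c+c')/2$ and $\varepsilon=\|y-Tc\|$, every output is at distance at least $\varepsilon/\sqrt\gamma$ from $c$ or from $c'$.

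\end{document}
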